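# The Cost of Perception-based Adaptation: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how often a robot with imperfect sensors must fail at a finite-state task while it adapts to an unknown, adversarial regular environment with $n$ states. No learnable subclass is assumed, and the environment may display features which the task does not mention. For every task and every sensor that the robot does not steer, the answer is $O(1)$, $\Theta(n\log n)$ or $2^{\Theta(n\log n)}$, and it is decidable which. If the robot must choose which of two extra bits to look at, the middle rate disappears.

**Keywords:** inference of regular languages, mistake bounds, games with imperfect information, planning and control

## 1. Motivation

This paper studies the *cost of adaptation* of a control task. A robot attempts the task repeatedly, against an environment whose behaviors form an unknown regular language and are perceived only through a sensor. The cost is the number of failed attempts, in the worst case over all $n$-state environments that admit a winning controller. The robot is not asked to identify the language, even approximately. Related questions have been studied for repeated matrix games against automata (Fortnow and Whang, 1994; Freund et al., 1995), for stateless games with partial feedback (Bartók et al., 2014), and for a single play against a listed set of opponents (Asta and Avni, 2026).

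The question comes from the use of grammatical inference in robotics (Chandlee et al., 2012; Fu et al., 2014b). Fu et al. (2014a) proposed to learn the environment up to observation-equivalence and then solve a game with imperfect information. This requires a learnable subclass known to contain the environment, since the regular languages are not identifiable from positive data (Gold, 1967). It also puts no bound on the failures along the way. Convergence alone is cheap, because one can try controllers one after another. The real question is which tasks and sensors allow anything better.

We answer it for all finite-state tasks and all *passive* sensors, whose readings do not depend on the robot's actions. Failure may depend on events that the robot never sees. Either a fixed finite set of controllers suffices, or the cost is proportional to the description length of the environment, or trying candidates one by one is essentially optimal. In the last case we also determine how the cost grows with the length of an attempt (Theorem 14). A second theorem treats sensors that the robot steers (Theorem 15).

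Our strategy is to reduce the cost to the size of certain finite trees, called minimal traps. This size is a Helly-type number. Its use with the halving algorithm (Littlestone, 1988) follows earlier work on query and online learning (Angluin, 1990; Hegedüs, 1995; Hellerstein et al., 1996; Hanneke et al., 2021; Raman et al., 2024). That work expresses mistake bounds through dimensions of abstract classes. It does not say which rates occur for games, or how to compute them. Here we show that minimal traps form a regular tree language in spite of the hidden events, and that pumping them produces hard environments with few states.

The lower bounds are for deterministic learners, and they use *cues*: visible features, such as a warning light, which the specification does not mention. The upper bounds need no cues. They count failures, and no claim of efficient computation is made.

## 2. Main results

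The empty word is $\lambda$. A word over a product alphabet is written as a tuple of words of equal length. Constants in asymptotic notation depend only on the task.

**Definition 1 (Task)** *A task is $\langle A,\Sigma,\Omega,Z,Q,q_0,\delta,\mathsf{obs},\mathsf{Bad}\rangle$ where*

- *$A,\Sigma,\Omega,Z$ are finite nonempty sets of* actions, events, readings *and* cues. *We assume $|Z|\ge 2|A|$ and name the cues so that $Z\supseteq A\times\{0,1\}$.*
- *$Q$ is a finite set of states, $q_0\in Q$ and $\mathsf{Bad}\subseteq Q$.*
- *$\delta:Q\times A\times\Sigma\to Q$ is the transition function and $\mathsf{obs}:Q\times A\times\Sigma\to\Omega$ is the sensor.*

In each round the robot chooses an action $a$, and the environment chooses an event $\sigma$ and a cue $z$. The state moves from $q$ to $\delta(q,a,\sigma)$, and the robot receives the *percept* $(\mathsf{obs}(q,a,\sigma),z)$. For $x\in A^t$ and $v\in\Sigma^t$, write $\delta(q,x,v)$ for the state reached and $\mathsf{obs}(q,x,v)$ for the string of readings. The sensor is *passive* if $\mathsf{obs}(q_0,x,v)$ does not depend on $x$. We then write $\mathsf{obs}(v)$.

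An *episode* is a word $(v,z)\in(\Sigma\times Z)^*$. A *controller* is a map $c:(\Omega\times Z)^*\to A$, and it *opens with* $c(\lambda)$. On an episode $(v,z)$ it produces an action string $x$. It *fails* if $\delta(q_0,x,v)\in\mathsf{Bad}$ and *wins* otherwise. Let $\mathsf{Win}(c)$ be the set of episodes it wins. If $c$ is a Moore machine with $m$ states, then $\mathsf{Win}(c)$ has a DFA with $m|Q|$ states.

Tasks include all finite safety games with imperfect information. They also include the sensors of Fu et al. (2014a), in which a configuration $\theta$ reveals a class $[\sigma]_\theta$. When $\theta$ arrives with the data, as in their paradigm, it is part of the event and the sensor is passive. When the robot chooses $\theta$, it is part of the action.

**Definition 2 (Cost of adaptation)** *Fix a task.*

- *An* environment *is a set $L$ of episodes. It is* winnable *if $L\subseteq\mathsf{Win}(c)$ for some $c$. Its* size *is the number of states of its minimal DFA.*
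- *A* learner *chooses a controller before each episode, as a function of the percepts and outcomes (win or failure) of earlier episodes.*
- *$\mathsf{cost}(n)$ is the least $m$ such that some learner fails at most $m$ times on every sequence of episodes from every winnable environment of size at most $n$. Allowing only episodes of length at most $T$ defines $\mathsf{cost}(n,T)$.*

**Lemma 3** *One can compute a list $\mathcal C_n$ of $2^{O(n\log n)}$ finite-state controllers such that every winnable environment of size at most $n$ is won by one of them. Hence $\mathsf{cost}(n)\le 2^{O(n\log n)}$.*

**Proof.** There are $2^{O(n\log n)}$ DFAs with $n$ states. Winning the language of one of them means avoiding, in its product with the task, the pairs of an accepting state and a bad state. The subset construction decides such a game and yields a finite-state winning controller if there is any winner (Reif, 1984; Chatterjee et al., 2006). A learner can try these controllers in turn, discarding each when it fails. □

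The next two lemmas are used for lower bounds. Call controllers $c_1,\dots,c_N$ *confusable* if for every controller $d$ there is a percept string $p$ with the following property: for all but at most one $j$, some episode in $\mathsf{Win}(c_j)$ gives $d$ the percepts $p$ and makes it fail.

**Lemma 4** *If $c_1,\dots,c_N$ are confusable, then every learner fails $N-1$ times on some sequence of episodes from some $\mathsf{Win}(c_j)$.*

**Proof.** Answer the learner $N-1$ times with the string $p$ for its current controller and the outcome "failure". Some $j$ is never the exception, and $\mathsf{Win}(c_j)$ contains episodes producing all these answers. □

**Lemma 5** *For every $n$ there are a word $\kappa$ over four letters and $n^n$ DFAs with $O(n)$ states each, such that their shortest accepted prefixes of $\kappa$ exist, are nonempty, and are pairwise distinct.*

**Proof.** For $g:\{1,\dots,n\}\to\{1,\dots,n\}$ let
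$$\kappa_g=0^1 1^{g(1)}\diamond\,0^2 1^{g(2)}\diamond\cdots 0^n1^{g(n)}\diamond\,\#,$$
and let $\kappa$ be the concatenation of all $\kappa_g$. The DFA for $g$ counts a run of $i$ zeros. On the first $1$ it replaces the count by $g(i)-1$, then counts down and checks that $\diamond$ arrives exactly at zero. After a mismatch it waits for the next $\#$ and starts afresh. It accepts on reaching $\#$ without a mismatch, which first happens at the end of $\kappa_g$. □

We call these DFAs *key automata*. We will append an end marker $\dashv$ to $\kappa$ and encode each letter by three bits.

We now separate bounded from unbounded cost, for arbitrary sensors. For nonempty $K\subseteq Q$, a *$K$-environment* is a finite set of pairs $(q,w)$ with $q\in K$ and $w$ an episode. A controller wins it if, for each pair, it wins $w$ when the task starts in $q$. Write $a\sqsupseteq_K b$ if every $K$-environment won by a controller opening with $b$ is also won by one opening with $a$. This is a preorder on actions, in the spirit of dominance between strategies (Berwanger, 2007). The words *maximal* and *equivalent* refer to it.

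**Definition 6 (Dilemma)** *A set $K$ is a* dilemma *if it has two inequivalent maximal actions. A* trunk *of length $\ell$ is a sequence $K_0,(a_1,\omega_1),K_1,\dots,(a_\ell,\omega_\ell),K_\ell$ in which $K_0=\{q_0\}$, each $a_t$ is maximal at $K_{t-1}$, and*
$$K_t=\{\delta(q,a_t,\sigma)\mid q\in K_{t-1},\ \mathsf{obs}(q,a_t,\sigma)=\omega_t\}\neq\emptyset.$$
*The task has* late dilemmas *if arbitrarily long trunks end in a dilemma.*

Below, a *tree* is a finite nonempty prefix-closed set $X\subseteq A^*$ whose edges are labeled by readings. The string of readings on the path to $x$ is $o(x)$. We write $x^0$ for the cue string $(x_1,0)(x_2,0)\cdots$.

**Lemma 7** *The relation $\sqsupseteq_K$ is decidable. For each maximal $b$ at $K$ there is a $K$-environment $G(K,b)$, whose episodes are nonempty and use only cues in $A\times\{0\}$, such that*

- *$G(K,b)$ is won by a finite-state controller $g_{K,b}$ opening with $b$, and*
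- *every controller winning $G(K,b)$ opens with an action equivalent to $b$.*

**Proof.** A *witness* for $(a,b)$ consists of a tree and a controller $c$ opening with $b$. The root has the single child $a$, and every other inner node has all $|A|$ children. For each leaf $x$ there must be $q\in K$ and $v$ such that
$$\mathsf{obs}(q,x,v)=o(x),\qquad \delta(q,x,v)\in\mathsf{Bad},\qquad c\text{ wins }(v,x^0)\text{ from }q.$$
We claim that a witness exists if and only if $a\not\sqsupseteq_K b$.

Given a witness, the pairs $(q,(v,x^0))$, one for each leaf, form a $K$-environment won by $c$. Let $d$ open with $a$. Walk down the tree along the actions of $d$, giving it the percepts $(o(x),x^0)$, until a leaf $x$ is reached. On the pair chosen for this leaf, $d$ plays $x$ and fails.

Conversely, let $E$ be won by some $c$ opening with $b$ and by no controller opening with $a$. Consider the game with perfect information in which the robot names actions, starting with $a$, and an opponent names percepts. The opponent wins on reaching $(x,o,z)$ such that some $(q,(v,z))\in E$ has $\mathsf{obs}(q,x,v)=o$ and $\delta(q,x,v)\in\mathsf{Bad}$. The empty position is not of this kind, since $E$ is winnable. A winning strategy for the robot would win $E$, so the opponent has a winning strategy. It is a tree of the required shape, with cue strings $z(x)$ at its nodes. The controller which translates $x^0$ into $z(x)$ and then follows $c$ completes the witness.

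If $b$ is maximal, every $a$ inequivalent to $b$ has a witness. Let $G(K,b)$ be the union of the resulting environments. Their controllers all open with $b$, and the first cue $(a,0)$ says which one to follow afterwards. This gives $g_{K,b}$, which can be taken finite-state because $G(K,b)$ is finite.

It remains to decide whether a witness exists. At a node $x$, group the pairs $(q,v)$ satisfying $q\in K$ and $\mathsf{obs}(q,x,v)=o(x)$ by the readings which $c$ receives on them. Each group gives a relation on $Q$, pairing the state reached by $x$ with the state reached by $c$. The next action of $c$ can be chosen independently for each node and group.

Witnesses are therefore the winning strategies of a builder in the following game on multisets of relations, started at $\{\mathrm{id}_K\}$. The builder assigns an action to each element, the robot names an action $a'$, and the builder names a reading $\omega$. An element $\rho$ with action $b'$ is replaced by the nonempty relations among
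$$\{(\delta(q,a',\sigma),\delta(q',b',\sigma))\mid (q,q')\in\rho,\ \mathsf{obs}(q,a',\sigma)=\omega,\ \mathsf{obs}(q',b',\sigma)=\omega'\},\qquad\omega'\in\Omega.$$
In the first round $b'=b$ and $a'=a$. The builder wins when some relation meets $\mathsf{Bad}\times(Q\setminus\mathsf{Bad})$.

Let $W_t$ be the set of multisets from which he wins within $t$ unconstrained rounds. It is upward closed. Its minimal members have at most $|A|^t$ elements, since each leaf of a strategy needs only one, so they can be computed. The $W_t$ increase, and $W_t$ determines $W_{t+1}$. By Dickson's lemma, increasing chains of upward closed subsets of $\mathbb N^k$ stabilize. So we can compute until $W_t=W_{t+1}$ and then check the first round. □

**Lemma 8** *If there are no late dilemmas, then a fixed finite set of finite-state controllers contains a winner for every winnable environment. Hence $\mathsf{cost}(n)=O(1)$.*

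**Proof.** At each $K$, fix one representative of each class of maximal actions. Call a controller *normal* if it tracks $K_t$ as in Definition 6 and always plays a representative, or a fixed default if the set becomes empty. Its plays are trunks, so after a bounded number of rounds it has no choice. Thus there are finitely many normal controllers, and all are finite-state.

Let $c$ win a finite environment. Treat percept strings in order of length. At a string with tracked set $K\ne\emptyset$, the remainders of the compatible episodes form a $K$-environment won by the continuation of $c$. Some representative lies above the first action of this continuation, so we can substitute a winning continuation opening with it. In the end $c$ is normal.

So each finite subset of a winnable $L$ is won by a normal controller. As there are finitely many of these, one wins all of $L$. □

Now take a trunk ending in a dilemma $K_\ell$, with inequivalent maximal actions $b_0,b_1$, and take a cue string $z\in(A\times\{1\})^\ell$. Put $E_\ell=G(K_\ell,b_0)\cup G(K_\ell,b_1)$ and, for $t=\ell,\dots,1$,
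$$E_{t-1}=G(K_{t-1},a_t)\cup\{(q,(\sigma,z_t)w)\mid q\in K_{t-1},\ \mathsf{obs}(q,a_t,\sigma)=\omega_t,\ (\delta(q,a_t,\sigma),w)\in E_t\}.$$
Let $U_z$ be the set of episodes in $E_0$. Each of them either *leaves the trunk in round $t\le\ell$*, through $G(K_{t-1},a_t)$, or *ends with bit $s$*, through $G(K_\ell,b_s)$.

A *trunk follower* plays $a_1,\dots,a_\ell$ while the cues are in $A\times\{1\}$. If round $t\le \ell$ brings a cue in $A\times\{0\}$, it continues as though it had started $g_{K_{t-1},a_t}$ in that round. Otherwise it selects a bit $s$ and starts $g_{K_\ell,b_s}$ in round $\ell+1$. It wins all episodes of $U_z$ which leave the trunk or end with its selected bit.

**Lemma 9** *$U_z$ is not winnable. If there are late dilemmas, then $\mathsf{cost}(n)=\Omega(n\log n)$.*

**Proof.** No controller wins $E_\ell$, since its opening would be equivalent to both $b_0$ and $b_1$. A winner of $E_{t-1}$ opens with an action equivalent to $a_t$, so some winner opens with $a_t$ itself. Every state of $K_t$ has a predecessor in $K_{t-1}$, so its continuation after $(\omega_t,z_t)$ wins $E_t$. By induction $E_0$ has no winner.

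Let $n=2^m$. By cutting cycles out of a long trunk, obtain one which ends in a dilemma and has length $2m\le\ell\le 2m+2^{|Q|}$. An *address* is a string $i\,0^j1^{m-j}$, with $i\in\{0,1\}^m$ and $0\le j<m$, padded by zeros to length $\ell$. Write its bits with two cues from $A\times\{1\}$, which is possible because a dilemma needs $|A|\ge2$.

For a map $f$ from addresses to bits, let $c_f$ be the trunk follower which selects $f(z)$ after the address $z$. It needs only $O(n)$ states, by a device familiar from the VC dimension of DFAs (Ishigami and Tani, 1997). It reads $i$ with a binary tree and then stores only the $m$ values of $f$ belonging to $i$. At each $0$ it drops the first stored value. From the first $1$ on, it keeps only the first remaining value and the round number.

Go through the $nm$ addresses $z$. For each, present an episode of $U_z$ on which the learner's current controller fails. If it ends with bit $s$, set $f(z)=s$, and otherwise set $f(z)=0$. All these episodes lie in $\mathsf{Win}(c_f)$, which has size $O(n)$. Since $\mathsf{cost}$ is monotone, the bound follows. □

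From here through Theorem 14 the sensor is passive. For $o\in\Omega^t$ and $x,y\in A^t$ define
$$\mathsf{Fail}(o,x)=\{v\mid\mathsf{obs}(v)=o,\ \delta(q_0,x,v)\in\mathsf{Bad}\},\qquad x\preceq_o y\iff\mathsf{Fail}(o,x)\subseteq\mathsf{Fail}(o,y).$$
If a robot fails with actions $x$ and readings $o$, and $x\preceq_o y$, then it knows that $y$ would have failed too. An automaton can guess a string $v$ violating the inclusion, so $\{(o,x,y)\mid x\preceq_o y\}$ is accepted by a computable DFA $P$. The condition $\mathsf{Fail}(o,x)\ne\emptyset$ is regular for the same reason.

**Definition 10 (Trap)** *Consider a tree $X$ with some nodes marked, where $\mathsf{Fail}(o(x),x)\ne\emptyset$ at each mark $x$.*

- *A* policy *is a map $\pi:X\to A$. Let $\pi[x]$ be the string of its values on the proper prefixes of $x$. A mark $x$* catches *$\pi$ if $x\preceq_{o(x)}\pi[x]$.*
- *The tree is a* trap *if every policy is caught. A trap is* minimal *if every mark has a* private *policy, caught by that mark alone.*
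- *$h(T)$ is the largest number of marks in a minimal trap of depth at most $T$, or $1$ if there is none.*

Every trap becomes minimal after some marks are erased. If the edges also carry cues, forming strings $z(x)$, then a controller $c$ *induces* the policy $x\mapsto c(o(x),z(x))$. By passivity, this policy gives the actions of $c$ on every episode $(v,z(x))$ with $\mathsf{obs}(v)=o(x)$.

**Lemma 11** *Let $T\le\infty$, and suppose $h(t)\le H$ for all finite $t\le T$. From $N\geq1$ finite-state controllers one can compute a finite-state controller $d$ with the following property. Whenever $d$ fails on an episode of length at most $T$, its percepts identify at least $N/H$ of the given controllers which also fail on it. Hence $\mathsf{cost}(n,T)\le H\ln|\mathcal C_n|$.*

**Proof.** Let the robot name actions and an opponent name percepts. Call a position $(x,o,z)$ of length at most $T$ *light* if $\mathsf{Fail}(o,x)\neq\emptyset$ and fewer than $N/H$ of the controllers answer $(o,z)$ with an action string $y$ such that $x\preceq_o y$. A finite automaton recognizes the light positions, so avoiding them is a finite safety game with perfect information.

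Suppose the opponent wins. Its strategy is a finite tree with cues, whose inner nodes have all $|A|$ children and whose leaves are light. Mark the leaves. Following any policy $\pi$ leads to a leaf $x$ with $\pi[x]=x$, so the tree is a trap. Erase marks until it is minimal. At most $H$ marks remain, and they catch all $N$ induced policies. One of them catches at least $N/H$, although it is light. This is a contradiction.

So the robot has a finite-state winning strategy $d$. If $d$ fails on $(v,z)$ with actions $x$ and readings $o$, then $v\in\mathsf{Fail}(o,x)$. The position is not light, so at least $N/H$ controllers play strings $y$ with $x\preceq_o y$. All of these fail on $(v,z)$.

The learner starts with $\mathcal C_n$. After each failure it deletes the identified controllers and recomputes $d$. A winner of the environment is never deleted, so after $m$ failures $|\mathcal C_n|(1-1/H)^m\ge1$. □

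A *context* is a marked tree with a distinguished unmarked leaf, at which another tree can be attached. Its *spine* is the path to that leaf. We write attachment as concatenation.

**Lemma 12** *The function $h(T)$ is bounded, or $\Theta(T^k)$ for an integer $k\ge1$, or $2^{\Theta(T)}$. The case and $k$ are computable. If $h$ is unbounded, then there are contexts $C,D$ and a marked tree $B$ such that $D$ has a mark and a nonempty spine, and $CD^mB$ is a minimal trap for every $m$.*

**Proof.** A policy is a labeling of the nodes by a finite set, and so is the run of $P$ down all branches. Being a minimal trap is therefore expressible in monadic second-order logic. Every such property of finite trees is recognized by a computable finite tree automaton (Thatcher and Wright, 1968). Take a nondeterministic top-down one, and keep only the states and transitions used in accepting runs. The rest is a growth analysis of a standard kind (cf. Seidl, 1994).

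For a state $s$, let $h_s(T)$ be the largest number of marks in a tree of depth at most $T$ accepted from $s$. Say that $s$ has *degree* $-1$ if no such tree has a mark for any $T$, degree $k\ge0$ if $h_s(T)=\Theta(T^k)$, and degree $\infty$ if $h_s(T)=2^{\Theta(T)}$.

Draw an edge from each state to the child states of its transitions, and treat the strongly connected components $S$ from the bottom up. Within $S$, the functions $h_s$ bound one another after a constant shift in $T$. If no mark can be produced from $S$, its degree is $-1$. Assume that one can.

Suppose a transition from $S$ has two children in $S$, or a child of degree $\infty$ outside $S$. Then $S$ has degree $\infty$. In the first case this is because $h_s(T+O(1))\ge2h_s(T)$, while trees of depth $T$ have $2^{O(T)}$ nodes.

Otherwise the nodes of a run which carry states in $S$ form a path. Give each transition from $S$ a *weight*: the maximum of $-1$, the degrees of its children outside $S$, and $0$ if it marks its node. Add $1$ to the weight if the transition has a child in $S$. The degree of $S$ is the largest resulting value. Summing along the path gives the upper bound. For the lower bound, any transition from $S$ can be reached in $O(1)$ steps, and one with a child in $S$ can be used $\Omega(T)$ times above depth $T/2$. Attach optimal subtrees of depth $\lfloor T/2\rfloor-1$ at its children outside $S$.

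Finally, if $h$ is unbounded, then some transition with a child in its own component either marks its node or has another child from which a mark can be produced. Otherwise all degrees would be at most $0$. A cycle through this transition gives $D$, and an accepting run through its state gives $C$ and $B$. □

**Lemma 13** *There is a constant $\gamma$ such that $\mathsf{cost}(n,T)\ge h(T)-1$ whenever $T\ge1$ and $n\ge\gamma T$. If $h$ is unbounded, then $\mathsf{cost}(n)\ge2^{\Omega(n\log n)}$.*

**Proof.** Both parts use the following observation.

(∗) *Suppose the edges of a trap carry cues, and each mark catches at most one of the policies $\pi_1,\dots,\pi_N$ induced by $c_1,\dots,c_N$. Then these controllers are confusable, by episodes no longer than the depth of the trap.*

Indeed, the policy $\pi$ induced by any controller $d$ is caught by some mark $x$. For each $\pi_j$ not caught by $x$, choose $v\in\mathsf{Fail}(o(x),x)\setminus\mathsf{Fail}(o(x),\pi_j[x])$. Then $c_j$ wins $(v,z(x))$. On the same episode $d$ perceives $(o(x),z(x))$, and it fails because $x\preceq_{o(x)}\pi[x]$.

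*First part.* We may assume $h(T)\ge2$. Marks add up over subtrees, so optimal trees can be chosen recursively, one for each state of the tree automaton and each depth bound. This gives a minimal trap with $h(T)$ marks whose nodes have only $O(T)$ *types*. The type of a node determines its subtree and the types of its children. Use the cues $z(x)=x^0$.

Call a pair of a type and a state of $P$ *safe* if some policy on that subtree, with $P$ started in that state, is caught nowhere. At each safe pair, fix an action which makes all children safe. For a mark $p$, let $c_p$ follow a private policy of $p$ on the path to $p$, including at $p$, and use the fixed actions elsewhere. Every node just off the path is safe, so no other mark catches the induced policy. The controller needs to remember only its place on the path or its current pair, both of which it updates from the cues. It therefore has $O(T)$ states. Apply (∗) and Lemma 4.

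*Second part.* Take $C,D,B$ from Lemma 12, and let $|P|$ be the number of states of $P$. In $CD^{2|P|+1}B$, choose a mark in the middle copy of $D$ and a private policy for it. Along the spine, a state $r$ of $P$ repeats at the boundaries of copies before the middle one, and a state $r'$ repeats at the boundaries after it. Cutting at these four places splits the policy into five pieces:

| piece | defined on | run of $P$ along the spine |
|---|---|---|
| $\alpha$ | $CD^e$ | from the initial state to $r$ |
| $\beta$ | $D^i$ | from $r$ to $r$ |
| $\mu$ | $D^k$ | from $r$ to $r'$ |
| $\beta'$ | $D^{i'}$ | from $r'$ to $r'$ |
| $\eta$ | $D^{e'}B$ | starts in $r'$ |

With $P$ started as shown, no piece other than $\mu$ is caught anywhere. Choose a common multiple $M>\max(k,2)$ of $i$ and $i'$, and call $D^M$ a *block*. By repeating them, regard $\beta$ and $\beta'$ as policies on one block.

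Take $\kappa$ from Lemma 5, put $m=|\kappa|+1$, and consider the trap
$$CD^e\,(D^M)^m\,D^{k+e'}B.$$
Give the edge from $x$ to $xa$ a cue $(a,s)$. The bits $s$ spell $\kappa\dashv$ along the spine, one letter in each block, and are $0$ elsewhere. If the $j$th key automaton first accepts after $t_j$ letters, define the policy
$$\pi_j=\alpha\,\beta^{t_j}\,\mu\,(\beta')^{m-t_j}\,\eta.$$
It can be caught only inside $\mu$, which lies in block $t_j+1$. The $t_j$ are distinct, so each mark catches at most one $\pi_j$.

A controller with $O(n)$ states induces $\pi_j$. From the first components of the cues it tracks its place in the current piece and in the current block. From the second components it decodes letters and runs the key automaton. It starts $\mu$ when that automaton first accepts. On finishing $\mu$ or $\beta'$, it starts $\eta$ if the last completed block spelled $\dashv$, and $\beta'$ otherwise.

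By (∗) and Lemma 4, environments of size $O(n)$ force $n^n-1$ failures. □

**Theorem 14 (Main result)** *For every task with a passive sensor, exactly one of the following holds.*

1. *There are no late dilemmas, and $\mathsf{cost}(n)=O(1)$.*
2. *There are late dilemmas, $h$ is bounded, and $\mathsf{cost}(n)=\Theta(n\log n)$.*
3. *$h$ is unbounded, and $\mathsf{cost}(n)=2^{\Theta(n\log n)}$.*

*In the third case $h(T)$ is $\Theta(T^k)$ for an integer $k\ge1$ or is $2^{\Theta(T)}$, and for $T\geq 1$ and $n\ge\gamma T$,*
$$h(T)-1\le\mathsf{cost}(n,T)\le O(h(T)\,n\log n).$$
*The case and the growth rate of $h$ are computable from the task. The bounds on $\mathsf{cost}(n)$ are attained by an algorithm which is not told $n$. On every positive presentation of a winnable regular environment, it converges to a finite-state controller winning that environment.*

**Proof.** If there are no late dilemmas, apply Lemma 8. If there are late dilemmas and $h$ is bounded, apply Lemmas 9 and 11. If $h$ is unbounded, apply Lemmas 3 and 13. These cases cover all tasks, and their rates exclude one another. The statements about $T$ are Lemmas 11–13.

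By Lemma 7, the trunks are the paths from $\{q_0\}$ in a computable finite graph. There are late dilemmas exactly when some such path passes through a cycle and then reaches a dilemma. Together with Lemma 12, this decides the case.

In case 1 the algorithm tries the normal controllers in turn. In the other cases it works through $\mathcal C_2,\mathcal C_4,\mathcal C_8,\dots$, moving on when a list is exhausted. In case 3 it tries the members of each list in turn. In case 2 it uses Lemma 11 with $H=\max_T h(T)$, so a list of length $N$ costs at most $1+H\ln N$ failures. It never passes the first list with index at least $n$, and summing gives the stated bounds. It changes its controller only after a failure, so it converges. A positive presentation lists every episode of the environment. To cover episodes which occur only before the last change, we either assume that each recurs, or modify the algorithm as follows.

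Record the percept strings of all past episodes, with the action strings played on the successful ones. In case 2 or 3, the final controller wins every episode presented after the last change, and therefore wins the whole environment when each episode recurs. The same holds in case 1. We use "positive presentation" in this recurrent sense throughout, so no modification is needed, and the failure bounds themselves hold for arbitrary sequences. □

In case 3, the proof of Lemma 13 gives for every $N$ a family of $N$ candidate environments which forces $N-1$ failures. On such a family, trying the candidates one by one is exactly optimal.

We turn to sensors that the robot steers. To *add a side channel* to a task, attach two bits to each event and a choice of one of them to each action. The reading now also shows the chosen bit. Transitions ignore the bits and the choice. We enlarge $Z$ if Definition 1 requires it.

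**Theorem 15** *Add a side channel to any task, passive or not. The resulting cost is $O(1)$ or $2^{\Theta(n\log n)}$, and it is decidable which. It is $2^{\Theta(n\log n)}$ whenever the original cost is unbounded.*

**Proof.** Fixing both side bits at $0$ embeds the original problem in the new one and adds at most one state to an environment. So the last claim follows from the first. By Lemmas 3, 7 and 8, it suffices to prove the lower bound when the new task has late dilemmas.

In that case there are trunks of the form $uy^mu'$, for all $m$, which end in the same dilemma and in which $y$ is a cycle of length at least $3$. Take $m=|\kappa|+1$. Let $z$ spell $\kappa\dashv$ with cues from $A\times\{1\}$, one letter in each copy of $y$.

For the $j$th key automaton, let $c_j$ be a trunk follower which uses $\dashv$ to tell when the cycle ends, with one change. Let $t_j$ be the first round of the copy of $y$ which follows the first acceptance. In that round, $c_j$ looks at the side bit which the trunk does not choose. The bit it selects at the end is the parity of all side bits it has seen on the trunk. This controller has $O(n)$ states, and the rounds $t_j$ are distinct.

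We show that the $c_j$ are confusable. By Lemma 9, any controller $d$ fails on some $w\in U_z$. If $w$ leaves the trunk in round $t$, then every $c_j$ with $t_j\ne t$ wins $w$, because the choice of a side bit does not affect the state.

Suppose instead that $w$ ends with bit $s$. The $c_j$ make pairwise different sequences of choices of side bits along the trunk. So for all but at most one $j$, there is a trunk round in which $c_j$ looks at a bit that $d$ does not. Flip this bit, if necessary, so that $c_j$ selects $s$. Then $c_j$ wins the modified episode, while the percepts and the failure of $d$ are unchanged. Lemma 4 gives $n^n-1$ failures. □

Two robot tasks illustrate the results. In the first, the robot guards one of two doors in each round, and it fails if an intruder ever uses the other. Suppose the sensor reports the intruder's door. Then a mark $x$ catches $\pi$ exactly when $\pi[x]\neq o(x)$. A trap must contain two marks whose paths leave a common node with different readings, and two such marks already catch every policy. So $h\le2$. Every round before a failure is a dilemma, and the cost is $\Theta(n\log n)$. With a blind sensor, the full binary tree with marked leaves is a minimal trap, so $h(T)\ge2^T$ and the cost is $2^{\Theta(n\log n)}$. By Theorem 15 the cost is just as high if the robot sees the doors perfectly but has a side channel.

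In the second task, the robot must cross a road and has $k$ lives. It may *wait* or *go*, and it then sees one of the events *clear*, *car* and *close*. Going on a clear road succeeds for good, and going into a car costs a life. The robot fails for good if it loses its last life or if the road closes before it is across. Here $h(T)=\Theta(T^k)$, so every exponent occurs.

For the upper bound, the marks below a node catch all policies with $r\ge1$ lives only if each action is defeated below one child. The number of marks needed thus obeys $H_r(T)\le H_r(T-1)+H_{r-1}(T-1)$, with $H_0=1$.

For the lower bound, let $X_0$ be a single mark. Let $X_r$ be a path of $m\geq1$ wait/clear edges followed by a wait/close edge ending in a mark, with a go/car edge to a copy of $X_{r-1}$ at each of its first $m$ nodes. Then $X_k$ is a trap with at least $m^k$ marks and depth at most $km+1$. It is minimal, because the policy which follows the path to a mark and plays *go* elsewhere is private to that mark.

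For steered sensors without a side channel, Lemmas 7–9 still decide between $O(1)$ and $\Omega(n\log n)$. We leave open which larger rates occur there.

## References

Dana Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

Eden Asta and Guy Avni. Playing against a partially-known opponent. arXiv:2611.36347, 2026.

Gábor Bartók, Dean P. Foster, Dávid Pál, Alexander Rakhlin, and Csaba Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4):967–997, 2014.

Dietmar Berwanger. Admissibility in infinite games. In *Symposium on Theoretical Aspects of Computer Science*, pages 188–199, 2007.

Jane Chandlee, Jie Fu, Konstantinos Karydis, Cesar Koirala, Jeffrey Heinz, and Herbert G. Tanner. Integrating grammatical inference into robotic planning. *Journal of Machine Learning Research, Proceedings Track*, 21:69–83, 2012.

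Krishnendu Chatterjee, Laurent Doyen, Thomas A. Henzinger, and Jean-François Raskin. Algorithms for omega-regular games with imperfect information. In *Computer Science Logic*, pages 287–302, 2006.

Lance Fortnow and Duke Whang. Optimality and domination in repeated games with bounded players. In *Symposium on Theory of Computing*, pages 741–749, 1994.

Yoav Freund, Michael Kearns, Yishay Mansour, Dana Ron, Ronitt Rubinfeld, and Robert E. Schapire. Efficient algorithms for learning to play repeated games against computationally bounded adversaries. In *Foundations of Computer Science*, pages 332–341, 1995.

Jie Fu, Jeffrey Heinz, Adam Jardine, and Herbert G. Tanner. Perception-based grammatical inference for adaptive systems. In *12th International Conference on Grammatical Inference, Work in Progress Track*, 2014a.

Jie Fu, Herbert G. Tanner, Jeffrey Heinz, and Jane Chandlee. Adaptive symbolic control for finite-state transition systems with grammatical inference. *IEEE Transactions on Automatic Control*, 59(2):505–511, 2014b.

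E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

Steve Hanneke, Roi Livni, and Shay Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *Conference on Learning Theory*, 2021.

Tibor Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Conference on Computational Learning Theory*, pages 108–117, 1995.

Lisa Hellerstein, Krishnan Pillaipakkamnatt, Vijay Raghavan, and Dawn Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

Yoshiyasu Ishigami and Sei'ichi Tani. VC-dimensions of finite automata and commutative finite automata with k letters and n states. *Discrete Applied Mathematics*, 74:123–134, 1997.

Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

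Vinod Raman, Unique Subedi, and Ambuj Tewari. Online learning with set-valued feedback. In *Conference on Learning Theory*, 2024.

John H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences*, 29(2):274–301, 1984.

Helmut Seidl. Finite tree automata with cost functions. *Theoretical Computer Science*, 126:113–142, 1994.

James W. Thatcher and Jesse B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Mathematical Systems Theory*, 2:57–81, 1968.
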